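# A Sharp Stochasticity Threshold for Low-Temperature Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules and proteins are often sampled with their noise reduced by a factor $\tau<1$, with the aim of drawing from the tempered density $p_0^{1/\tau^2}$. Existing analyses of such samplers describe the score or the shape of a single mode, and leave open whether the right modes are chosen. We answer this question for the sampler of Ni et al. [2026] on mixtures of $K$ nearly orthogonal Gaussians with arbitrary weights. At stochasticity $\beta=K^c$, the worst-case total variation distance to the tempered target tends to zero if $c>1/(4\tau^2)$ and to one if $c<1/(4\tau^2)$. An explicit barrier identifies the modes that are missed, and they are the heaviest ones. For comparable weights $w_i$ we also find the limiting output law. Its weights are proportional to $w_i^\theta$ with $\theta=1+c+\sqrt{c(1+c)}$, independently of $\tau$, until $c$ reaches $(1-\tau^2)^2/(4\tau^2)$. There the exponent jumps to $1/\tau^2$.

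## 1 Introduction

Reducing the injected noise is a standard way to improve the samples of a pretrained molecular diffusion model [Lin et al., 2024, Geffner et al., 2025]. For a forward process $x_t=\mu_tx_0+\sigma_t\epsilon$ with marginals $p_t$, Ni et al. [2026] organize this practice into the reverse SDE

$$
dx_t=\Big[\frac{\dot\mu_t}{\mu_t}x_t-\frac{1+\beta}{2}g_t^2\nabla\log p_t(x_t)\Big]dt+\tau\sqrt\beta\,g_t\,d\mathbf w_t,\qquad g_t^2=\mu_t^2\frac{d}{dt}\frac{\sigma_t^2}{\mu_t^2}.\tag{1}
$$

In their interpretation, (a) the **temperature** $\tau$ selects the target $p_0^{(\tau)}\propto p_0^{1/\tau^2}$, and (b) the **stochasticity** $\beta$ governs the approach to it. They support this with a score approximation at low noise and an instantaneous identity for the KL divergence.

Neither result determines the output law. A trajectory chooses its mode at intermediate noise, where the score approximation does not apply. As $\beta\to\infty$, the sampler becomes Langevin dynamics for $p_t^{1/\tau^2}$, so enough stochasticity should repair this choice. We determine how much is enough, and what is sampled with less.

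We work with high-dimensional Gaussian mixtures, the basic model of data with many sharp modes. There are three main results.

(1) **A sharp threshold.** The sampler reaches $p_0^{(\tau)}$ for all mixture weights above $\beta=K^{1/(4\tau^2)}$, and fails completely on some weights below it (Theorem 2.1). The threshold does not grow with the separation of the modes.

(2) **A criterion for each mode.** The output is the tempered law conditioned on the modes whose barrier is below $\log\beta$, provided these carry non-vanishing tempered mass and borderline modes are negligible (Theorem 2.2).

(3) **The temperature actually obtained.** For comparable weights, insufficient stochasticity yields a different power of the weights. That power depends on $\beta$ and not on $\tau$ (Theorem 2.3).

## 2 Low-Temperature Sampling of High-Dimensional Mixtures

### 2.1 Construction of the Mixture and Its Tempered Target

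Fix $\tau\in(0,1)$ and put $\alpha=\tau^{-2}$. Let $e_1,\dots,e_K$ be unit vectors in $\mathbb R^d$, let $w$ be a positive probability vector, and set

$$p_0=\sum_{i=1}^Kw_i\,\mathcal N(De_i,\varsigma^2I).$$

We let $K\to\infty$ and write $L=\log K$. The mixture, the dimension and the noise schedule may depend on $K$. We assume:

- **(A1) Near orthogonality.** $\varepsilon=\max_{i\ne j}|\langle e_i,e_j\rangle|$ satisfies $\varepsilon L\to0$.
- **(A2) Sharp modes.** $D^2/\varsigma^2\ge3\alpha L$.
- **(A3) Start from noise.** Sampling starts at $t=1$ from $\mathcal N(0,\tau^2(\mu_1^2\varsigma^2+\sigma_1^2)I)$, and $D\mu_1/\sigma_1\to0$.

Independent uniform directions satisfy (A1) with high probability when $d\gg L^3$. Thus $K$ may be superpolynomial in $d$.

Let $\tilde p_0$ be the output law of (1) with the exact score. For an exponent $\theta$ and a probability vector $u$, define

$$w_i^{(\theta)}=\frac{w_i^\theta}{\sum_jw_j^\theta},\qquad \mathcal G[u]=\sum_iu_i\,\mathcal N(De_i,\tau^2\varsigma^2I).$$

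Lemma A.2(d) shows that $\mathrm{TV}(p_0^{(\tau)},\mathcal G[w^{(\alpha)}])\to0$. Tempering therefore narrows each mode and raises its weight to the power $\alpha$.

### 2.2 Theoretical Analysis of Stochasticity

**Theorem 2.1 (Sharp Stochasticity Threshold).** *Assume (A1)–(A3), and let $\beta=K^c$ for a fixed $c>0$. Then*

$$
\lim_{K\to\infty}\ \sup_w\ \mathrm{TV}\big(\tilde p_0,p_0^{(\tau)}\big)=\begin{cases}0,&c>1/(4\tau^2),\\ 1,&c<1/(4\tau^2).\end{cases}
$$

This follows from a result about each weight vector. Let $H=-\frac1{\alpha-1}\log\sum_iw_i^\alpha$ be the Rényi entropy of order $\alpha$. Define the *barrier* of mode $i$ by

$$B_i=\frac{\big((2-\tau^2)H-\log(1/w_i)\big)_+^2}{4\tau^2H}.\tag{2}$$

**Theorem 2.2 (Selection of Modes).** *Assume (A1)–(A3), let $\beta=K^c$, and fix $0<\delta<c$. Define the fast and slow modes by*

$$F=\{i:B_i\le(c-\delta)L\},\qquad S=\{i:B_i\ge(c+\delta)L\}.$$

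*If $w^{(\alpha)}(F\cup S)\to1$ and $\liminf w^{(\alpha)}(F)>0$, then*

$$\mathrm{TV}\big(\tilde p_0,\ \mathcal G[w^{(\alpha)}(\,\cdot\mid F)]\big)\to0.$$

The mechanism is an abrupt transition. When the signal-to-noise ratio reaches $2H$, the mass of $p_t^\alpha$ moves from one central Gaussian into $K$ wells. At that moment, $B_i$ is the barrier for leaving well $i$. The sampler equilibrates across barriers up to $\log\beta$. Heavier modes have deeper wells, so they lose contact with the center before they have received their tempered mass.

### 2.3 Theoretical Analysis of Temperature

Theorem 2.2 does not apply when all modes are slow. In that case the sampler stays at the center after the transition, and is later captured by the first well it enters. We solve this regime for comparable weights.

**Theorem 2.3 (Effective Temperature).** *Assume (A1)–(A3). Suppose that $1/C_0\le Kw_i\le C_0$ and $D^2/\varsigma^2\le K^{C_0}$ for a constant $C_0$. Let $\beta=K^c$ and $c_\tau=(1-\tau^2)^2/(4\tau^2)$. Then $\mathrm{TV}(\tilde p_0,\mathcal G[w^{(\theta)}])\to0$, where*

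$$
\theta=\begin{cases}1+c+\sqrt{c(1+c)},&0<c<c_\tau,\\ 1/\tau^2,&c>c_\tau.\end{cases}
$$

As $c\uparrow c_\tau$, the exponent tends to $(1+\alpha)/2$. It then jumps to $\alpha$. On both sides of the jump, each mode has the intended variance $\tau^2\varsigma^2$. Local sharpness therefore does not certify that the tempered target has been reached.

All proofs are in Appendix A.

## 3 Implications for Sampler Design

### 3.1 Representative Regimes

Table 1: Limiting behavior at stochasticity $\beta=K^c$.

| Range of $c$ | Exponent for comparable weights | Worst-case TV to $p_0^{(\tau)}$ |
|---|---|---|
| $0<c<c_\tau$ | $1+c+\sqrt{c(1+c)}$ | $1$ |
| $c_\tau<c<1/(4\tau^2)$ | $1/\tau^2$ | $1$ |
| $c>1/(4\tau^2)$ | $1/\tau^2$ | $0$ |

For $\tau=1/2$, the exponent rises from $1$ to $2.5$ and jumps to $4$ at $\beta=K^{9/16}$. Correctness for all weights begins at $\beta=K$.

The DDPM choice $\beta=1$ lies outside this table. It obeys a ceiling that also covers temperature annealing.

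**Proposition 3.1 (Ceiling for DDPM).** *Let $\beta=1$, let $\tau(t)\in[\tau_0,1]$ be any schedule with $\tau_0>0$ fixed, and put $N=2/\tau_0^2-1$. Assume (A3) and $\varepsilon D^2/\varsigma^2\to0$. Draw a label $\hat I$ from the posterior over the components of $p_0$, given the output. Then, uniformly over sets $A$ of modes,*

$$\mathbb P(\hat I\in A)\le1-(1-w(A))^N+o(1).$$

For integer $N$, the main term is the probability that $A$ appears among $N$ independent data samples. In particular, a set of vanishing data mass keeps vanishing mass, even if it dominates the tempered target.

### 3.2 Choice of Temperature

**More cooling can give less sharpening.** Fix $c$ in Theorem 2.3 and lower $\tau$. The exponent equals $1/\tau^2$ until it reaches $(\sqrt c+\sqrt{1+c})^2$. It then drops to $1+c+\sqrt{c(1+c)}$ and stays there.

**Stochasticity costs steps.** The discrete updates of Ni et al. [2026] satisfy $\beta g_t^2\Delta t\lesssim\sigma_t^2$. Realizing a given $\beta$ in that family takes at least order $\beta$ steps per unit of log signal-to-noise ratio. When $K$ is superpolynomial in $d$, so are both thresholds.

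## 4 Conclusion

On nearly orthogonal mixtures, noise scaling does sample the tempered distribution, but only above a sharp level of stochasticity. Below that level it can omit the most likely mode, or apply an exponent that does not depend on the requested temperature. The two controls must therefore be chosen together.

## References

G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 15, 2024.

A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

O. Chehab, A. Korba, A. Stromme, and A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*, 2025.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

L. C. Evans and P. R. Tabrizian. Asymptotics for scaled Kramers–Smoluchowski equations. *SIAM Journal on Mathematical Analysis*, 48, 2016.

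T. Geffner et al. Proteina: Scaling flow-based protein structure generative models. *ICLR*, 2025.

K. Goyal and S. Yadav. Tempering does not commute with diffusion: Posterior-covariance geometry of noisy scores. arXiv:2611.41505, 2026.

W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.

P. Li, E. Aksan, A.-E. Ichim, T. Beeler, and O. Sorkine-Hornung. Diversify diffusion with temperature sampling and variance-corrective time shifting. arXiv:2607.10853, 2026.

Y. Lin, M. Lee, Z. Zhang, and M. AlQuraishi. Out of many, one: Designing and scaffolding proteins at the scale of the structural universe with Genie 2. arXiv:2405.15489, 2024.

Y. Ni, H. Kong, B. Qiang, Y. Li, X. Hong, S. Feng, W. Yan, and Y. Lan. Temperature-regulated stochastic sampling for diffusion-based high-quality molecular generation. *NeurIPS*, 2026.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

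M. Skreta et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.

D. Woodard, S. Schmidler, and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, 14, 2009.

Y. Xu, Y. Wu, S. Park, Z. Zhou, and S. Tulsiani. Temporal score rescaling for temperature sampling in diffusion and flow models. *ICML*, 2026.

## A Theoretical Proofs

The letters $C$ and $\eta$ denote positive constants that may change between lines. They do not depend on $K$, or on the auxiliary parameters $\Lambda$ and $R$ unless subscripted. All $o(1)$ terms refer to $K\to\infty$ with $\Lambda$ and $R$ fixed.

### A.1 Evolution of the Tempered Marginals

Put $s=D^2/(\varsigma^2+\sigma_t^2/\mu_t^2)$ and $Y_s=sx_t/(D\mu_t)$. Sampling runs from $s_0\to0$ to $s_e=D^2/\varsigma^2$. Define

$$v=\tau^2s,\qquad z_i=\langle e_i,Y\rangle,\qquad \zeta_i=\log(1/w_i)+v/2,\qquad r_i=e^{z_i-\zeta_i},$$

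$$Z=\sum_ir_i,\qquad Z_{-i}=Z-r_i,\qquad \pi_i=r_i/Z,\qquad m=\sum_i\pi_ie_i.$$

Here $\pi$ is the posterior over modes. With $b=\beta\tau^2$, equation (1) becomes

$$dY=\Big[\frac\beta2\Big(m-\frac Ys\Big)+\frac12\Big(m+\frac Ys\Big)\Big]ds+\sqrt b\,dW.\tag{3}$$

Let $\mathcal L$ be its generator. The component of $Y$ orthogonal to all $e_i$ is an independent centered Gaussian of variance $v$, so we may assume $d\le K$.

We write $\mathbb E$ for expectation under the sampler and $E_P$ for expectation under $P=\mathcal N(0,vI)$. Measures are identified with their densities, and time indices are often omitted. Set

$$\nu=Z^\alpha P,\qquad \nu_i=r_i^\alpha P=M_i\,\mathcal N(se_i,vI),$$

$$M_i=w_i^{(\alpha)}M,\qquad M=e^{(\alpha-1)(s-s_c)/2},\qquad s_c=2H.$$

The measure $\nu$ is proportional to $p_t^\alpha$ in the new coordinates, and $\sum_i\nu_i\le\nu$. Completing the square gives

$$e^{-\zeta_i^2/2v}=M_ie^{-(s-\zeta_i)^2/2v},\qquad B_i=\frac{(s-\zeta_i)_+^2}{2v}\Big|_{s=s_c}.\tag{4}$$

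We have $E_PZ=1$, and Jensen's inequality gives

$$E_PZ^k\le e^{k(k-1)v/2}\qquad(k\le0\text{ or }k\ge1).\tag{5}$$

Hence $\|\nu-P\|_1\to0$ at time $s_0$. At a cost of $o(1)$ in total variation, we start the sampler from the normalized $\nu_{s_0}$.

**Lemma A.1 (Domination and Dissipation).** *If the law of $Y_{s'}$ is at most $\rho\,\nu_{s'}$, then for $s\ge s'$ and $f\ge0$,*

$$\mathbb E\Big[e^{\frac{\alpha-1}2\int_{s'}^s|m|^2}f(Y_s)\Big]\le\rho\,\nu_s(f).\tag{6}$$

*In particular, $Y_s$ has law $h_s\nu_s$ with $0\le h_s\le1$. Moreover,*

$$\int_{s_0}^{s_e}\!\!\int|\nabla h_s|^2\,d\nu_s\,ds\le1/b.\tag{7}$$

*Proof.* Since $\nabla\log\nu=\alpha(m-Y/s)$, the noise and the first drift term in (3) together preserve $\nu$. Using $\nabla\cdot m=1-|m|^2$, we get

$$\frac{\mathcal L^*\nu}{\nu}=-\frac12\Big[\alpha|m|^2-\frac{\alpha|Y|^2}{s^2}+1-|m|^2+\frac ds\Big],\qquad \frac{\partial_s\nu}\nu=-\frac12-\frac d{2s}+\frac{\alpha|Y|^2}{2s^2}.$$

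Thus $\partial_s\nu=\mathcal L^*\nu+\frac{\alpha-1}2|m|^2\nu$, and (6) is the Feynman–Kac formula. The mass of $\nu_{s_0}$ is at least one, so $h\le1$. The same equation gives

$$\frac d{ds}\int h^2d\nu=-b\int|\nabla h|^2d\nu-\frac{\alpha-1}2\int|m|^2h^2d\nu.$$

Spatial cutoffs justify the integration by parts, because $h$ is bounded and $\nu$ has Gaussian tails. Initially $\int h^2d\nu\le1$, which proves (7). ∎

### A.2 Moment Estimates

Let $\Sigma_p=\sum_iE_Pr_i^p=\sum_iw_i^pe^{p(p-1)v/2}$. Then $\Sigma_1=1$ and $\Sigma_\alpha=M$.

**Lemma A.2.**

*(a) For real $p$ and $k\ge0$, $E_P[r_i^pZ_{-i}^k]\le e^{|p|k\varepsilon v}E_Pr_i^p\,E_PZ^k$. For fixed $p\ge1$, $E_PZ^p\le C(\Sigma_p+e^{C\varepsilon v})$.*

*(b) If $v=O(L)$ and $\Sigma_p\to0$ for a fixed $p\in(1,2]$, then $Z\to1$ and $\max_ir_i\to0$ in $L^1(P)$.*

*(c) If $\liminf H/L>0$ and $s\le s_c+O(1)$, then $\|\nu-P-\sum_i\nu_i\|_1\to0$.*

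*(d) For all weights and all $s\ge s_c$, $\ \|\nu-\sum_i\nu_i\|_1+\nu(1-|m|^2)\le CM^{1-\eta}$.*

*Proof.* (a) Weighting $P$ by $r_i^p$ shifts $Y$ by $pve_i$. This changes every other $z_j$ by at most $|p|\varepsilon v$, which gives the first bound. The second follows from

$$E_PZ^p=\sum_iE_P\big[r_i(r_i+Z_{-i})^{p-1}\big]\le C\Sigma_p+Ce^{C\varepsilon v}(E_PZ^p)^{1-1/p}.$$

(b) Subadditivity of $x^{p-1}$ improves the last bound to $\Sigma_p+e^{\varepsilon v}$. Hence $E_P[Z^p-1-p(Z-1)]\to0$. Strict convexity gives $Z\to1$ in probability, and then in $L^1$ because $E_PZ=1$. Also $E_P\max_ir_i\le\Sigma_p^{1/p}$.

For (c) and (d), put $k=\alpha-1$ and $\iota=\min(1,k)/2$. We use

$$(x+y)^k\le x^k+y^k+C(x^{k-\iota}y^\iota+x^\iota y^{k-\iota}).$$

Together with (a), this gives

$$\Big\|\nu-\sum_i\nu_i\Big\|_1=E_PZ^\alpha-M\le e^{C\varepsilon v}\big(E_PZ^{\alpha-1}+C\Sigma_{\alpha-\iota}+C\Sigma_{1+\iota}E_PZ^{\alpha-1-\iota}\big).\tag{8}$$

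(c) Rényi entropy decreases with its order. So for $1<p<\alpha$,

$$\Sigma_p\le e^{(p-1)(p/\alpha-1)H+O(1)}\to0.$$

By (a), $E_PZ^\alpha$ is bounded. By (b), all moments of $Z$ of order in $[0,\alpha)$ therefore tend to one, and so does the right side of (8). The nonnegative function $Z^\alpha-\sum_ir_i^\alpha$ tends to one in probability. Scheffé's lemma finishes the proof.

(d) Now $M\ge1$, and $e^{C\varepsilon v}\le CM^{o(1)}$ because $s_c\le2L$. Insert the Hölder bounds

$$\Sigma_p\le M^{(p-1)/(\alpha-1)},\qquad E_PZ^q\le(E_PZ^\alpha)^{q/\alpha}$$

into (8), and use (a). Each term is then at most $CM^{1-\eta}$. Finally,

$$1-|m|^2\le4\big(1-\max_i\pi_i\big)\le C\Big(1-\sum_i\pi_i^\alpha\Big),$$

and $\nu(1-\sum_i\pi_i^\alpha)=E_PZ^\alpha-M$. ∎

### A.3 Proof of Theorem 2.2

Write $\nu_F=\sum_{i\in F}\nu_i$ and $M_F=\sum_{i\in F}M_i\ge\eta M$. Fix a large $\Lambda$. By (7), the unit time interval beginning where $M=\Lambda$ contains a time $s_1$ at which

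$$\int|\nabla h|^2d\nu\le1/b.\tag{9}$$

Passing to subsequences, we may assume that either $H\ge\eta L$ or $H=o(L)$. Steps 1 and 2 concern the first case.

**Step 1: Fast modes equilibrate.** Work at time $s_1$. Put $\rho=E_Ph$ and $h_i=\nu_i(h)/M_i$. The Gaussian Poincaré inequality, applied to each $\nu_i$, and (9) give

$$\sum_i\int|h-h_i|\,d\nu_i\le(Mv/b)^{1/2}\to0.\tag{10}$$

To compare $h_i$ with $\rho$, we translate $P$ along $e_i$. Let

$$A_i=\{|z_i|\le L^{3/4},\ Z_{-i}\ge1/2\}.$$

By Lemma A.2(b), $P(A_i)\to1$ uniformly in $i$. For $y\in A_i$ and $0\le\xi\le s$, we have $Z_{-i}(y+\xi e_i)\ge1/3$. Hence

$$\frac{\nu(y+\xi e_i)}{P(y)}\ge\exp\Big(\alpha(\xi-\zeta_i)_+-\frac{\xi^2}{2v}-o(L)\Big)\ge M_ie^{-B_i}K^{-o(1)}.\tag{11}$$

The second inequality follows from (4), because the exponent is minimized at $\xi=\min(\zeta_i,s)$.

Define $J_\xi(y)=\sum_{i\in F}M_i\,(P1_{A_i})(y-\xi e_i)$, and expand $\int J_\xi^2/\nu$. By (11), the diagonal terms sum to at most $MK^{c-\delta+o(1)}$. On the support of $J_\xi$ we have $\nu\ge3^{-\alpha}P$, so the off-diagonal terms sum to at most $3^\alpha M^2e^{\varepsilon\xi^2/v}\le C\Lambda^2$. Cauchy–Schwarz and (9) now give

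$$\sum_{i\in F}M_i|h_i-\rho|\le o(1)+\int_0^s\!\!\int|\nabla h|J_\xi\,dy\,d\xi\le o(1)+K^{-\delta/2+o(1)}.$$

Combining this with (10),

$$\|h\nu_F-\rho\,\nu_F\|_1\to0.\tag{12}$$

**Step 2: Slow modes receive negligible flux.** Take a smooth $\varphi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. Put $\Phi=\sum_{i\in S}\varphi(\pi_i)$, so that $\Phi\le4$. Since $\nabla\pi_i=\pi_i(e_i-m)$ and $|\Delta\pi_i|\le C$,

$$|\mathcal L\Phi|\le C\beta\Big(1+\frac{\max_j|z_j|}s\Big)\sum_{i\in S}1\{1/4\le\pi_i\le3/4\}.$$

Let $s\ge s_-:=s_c-\sqrt L$. For a large constant $C_1$, the region $\max_j|z_j|>C_1s$ contributes at most $K^{-1}e^{-s}$ to $\nu(|\mathcal L\Phi|)$. This follows from Cauchy–Schwarz, (5), Gaussian tails and $s\ge\eta L$.

For $i\in S$, let $p$ be the value of $\zeta_i/v$ at time $s_c$. Then $1/2\le p\le\alpha-\eta$ by (4). On $\{1/4\le\pi_i\le3/4\}$ we have $Z^\alpha\le4^\alpha r_i^pZ_{-i}^{\alpha-p}$. Again by (4),

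$$E_Pr_i^p=w_i^{(\alpha)}e^{-B_i}M^{\frac{p(p-1)}{\alpha(\alpha-1)}}.$$

For $s\ge s_c$, Lemma A.2(d) gives $E_PZ^{\alpha-p}\le CM^{1-p/\alpha}$. The two powers of $M$ add to $1-\frac{p(\alpha-p)}{\alpha(\alpha-1)}\le1-\eta$. For $s_-\le s\le s_c$, both factors are at most $K^{o(1)}$. Lemma A.2(a) and $\beta e^{-B_i}\le K^{-\delta}$ therefore yield

$$\nu(|\mathcal L\Phi|)\le K^{-\eta}\max(1,M)^{1-\eta}\qquad(s\ge s_-).\tag{13}$$

Also $\mathbb E\Phi(Y_{s_-})\le4^\alpha M(s_-)\to0$. Itô's formula, (13) and $h\le1$ give

$$\mathbb E\Phi(Y_{s_1})\to0.\tag{14}$$

The function $\Phi$ detects the slow components. Indeed, let $i\in S$ and $s\ge s_c$. Under $\nu_i/M_i$, the variable $\log r_i$ is Gaussian with mean at least $\eta s$ and variance $v$, while $Z_{-i}$ has mean at most $e^{\varepsilon s}$. Thus

$$\nu_i(\Phi<1)=o(M_i)\quad\text{uniformly over }i\in S,\ s\ge s_c.\tag{15}$$

**Step 3: The law at time $s_1$.** We claim that

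$$\|h\nu-\nu_F/M_F\|_1\le C\Lambda^{-\eta}+o(1).\tag{16}$$

Suppose $H\ge\eta L$. By Lemma A.2(c), $h\nu$ equals $hP+\sum_ih\nu_i$ up to $o(1)$. Modes outside $F\cup S$ contribute $o(1)$ by assumption. Slow modes contribute $o(1)$ by (14) and (15). Fast modes contribute $\rho\,\nu_F$ by (12). In particular $\rho M_F\le1+o(1)$, so $hP$ has mass $\rho\le C/\Lambda$. This proves (16).

Suppose $H=o(L)$. Then $S$ is empty, and we set $\Phi=0$. For independent $y,y'\sim P$, put

$$y_\psi=y\cos\psi+y'\sin\psi,\qquad y'_\psi=-y\sin\psi+y'\cos\psi.$$

This pair again has law $P\otimes P$, and $|h(y)-h(y')|\le\int_0^{\pi/2}|\langle\nabla h(y_\psi),y'_\psi\rangle|\,d\psi$. By Cauchy–Schwarz, (9) and (5),

$$\iint|h(y)-h(y')|\,d\nu\,d\nu\le C\sqrt{v/b}\ \sup_\psi\big(E[Z(y_\psi)^{-\alpha}Z(y)^{2\alpha}Z(y')^{2\alpha}]\big)^{1/2}\le C\sqrt{v/b}\,e^{Cv}.$$

This tends to zero because $v=o(L)$. So $h\nu$ is within $o(1)$ of the normalized $\nu$, and Lemma A.2(d) gives (16).

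**Step 4: The weights are preserved.** By (16), we may restart at $s_1$ from $\nu_F/M_F$. Put

$$\Omega_s=\exp\Big(-\frac{\alpha-1}2\int_{s_1}^s(1-|m|^2)\Big)\le1.$$

Inequality (6) becomes $\mathbb E[\Omega_sf(Y_s)]\le\nu_s(f)/M_F(s)$. Lemma A.2(d) gives

$$1-\mathbb E\Omega_{s_e}\le C\int_{s_1}^\infty M^{-\eta}ds\le C\Lambda^{-\eta}.$$

Since $\Omega$ is decreasing, Itô's formula with (13), (14) and (16) gives

$$\mathbb E[\Omega_{s_e}\Phi(Y_{s_e})]\le C\Lambda^{-\eta}+o(1).$$

The terminal law thus dominates a measure $h'\nu/M_F$ with $h'\le1$ and mass at least $1-C\Lambda^{-\eta}$. Decompose $\nu$ at time $s_e$ by Lemma A.2(d), noting that $M(s_e)\to\infty$. The remainder and the modes outside $F\cup S$ contribute $o(1)$. By (15), the slow modes contribute at most $C\Lambda^{-\eta}+o(1)$.

Hence $h'\nu_F/M_F$ has mass at least $1-C\Lambda^{-\eta}-o(1)$. It is dominated by both the terminal law and $\nu_F/M_F$. In the original coordinates, the latter is $\mathcal G[w^{(\alpha)}(\cdot\mid F)]$. Letting $\Lambda\to\infty$ completes the proof. ∎

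### A.4 Proof of Theorem 2.1

Since $w_i^\alpha\le\sum_jw_j^\alpha$, we have $\log(1/w_i)\ge(1-\tau^2)H$. Therefore

$$B_i\le\frac H{4\tau^2}\le\frac L{4\tau^2}.$$

If $c>1/(4\tau^2)$, every mode is fast for a fixed small $\delta$. Theorem 2.2 then applies to every sequence of weight vectors, which proves uniform convergence.

If $c<1/(4\tau^2)$, choose $x<1$ with $x(1-\tau^2)^2<4\tau^2c<x$, and put $n=\lfloor K^x\rfloor$. Fix $\Gamma>0$. Give mode $1$ the weight $\Gamma n^{-(1-\tau^2)}$, give $K-n-1$ modes the weight $K^{-2}$, and divide the remaining mass equally among the other $n$ modes. Then

$$H=xL+O(1),\qquad w_1^{(\alpha)}\to\frac{\Gamma^\alpha}{1+\Gamma^\alpha}.$$

By (2), mode $1$ is slow and all others are fast, for small $\delta$. Consider the event $\{\langle x_0,e_1\rangle>D/2\}$. Its probability under $\tilde p_0$ tends to zero by Theorem 2.2. Its probability under $p_0^{(\tau)}$ tends to $\Gamma^\alpha/(1+\Gamma^\alpha)$. Let $\Gamma\to\infty$. ∎

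### A.5 Proof of Theorem 2.3

Here $H=L+O(1)$ and $B_i=(c_\tau+o(1))L$. The case $c>c_\tau$ follows from Theorem 2.2.

Let $c<c_\tau$ and $\theta=1+c+\sqrt{c(1+c)}$. Put $v_*=L/(\theta-1/2)$ and $s_*=\alpha v_*$. Direct calculation gives

$$(\theta-1)^2v_*/2=cL,\qquad 0<\theta-1<\alpha-\theta,\qquad 2L/\alpha<v_*<2L.\tag{17}$$

Fix large $R$ and $\Lambda$. In Steps 1–3, time ranges from $s_-=s_c-\sqrt L$ to $s_*+\sqrt L$. On this range, $\theta_s:=L/v+1/2$ stays in a compact subset of $(1,\alpha)$.

**Step 1: The remaining modes.** Let $\bar Z=\sum_j\min(r_j,2R)$. The shift used in Lemma A.2(a) gives $E_P\bar Z^p\le CE_P(2R+\bar Z)^{p-1}$. By induction, every moment of $\bar Z$ is bounded. For $0\le\lambda\le1$, put

$$Z_{-i}^\lambda=\sum_{j\ne i}w_je^{\lambda z_j-\lambda^2v/2}.$$

This has the law of $Z_{-i}$ at variance $\lambda^2v$. Since $v\le(2-\eta)L$, Lemma A.2(b) applies with some $p>1$. It gives $E_P|Z_{-i}^\lambda-1|\to0$, uniformly in $i$ and $\lambda$.

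These conclusions persist when we condition on $z_i\in[0,CL]$. For the moments of $\bar Z$ we may also condition on a second coordinate in that range. Indeed, conditioning is realized by adding multiples of the corresponding vectors $e_i$ to an unconditioned sample. This multiplies the other terms by factors that tend uniformly to one, in every moment, by (A1). For the same reason, the joint density of $(z_i,z_j)$ on $[0,CL]^2$ is $1+o(1)$ times the product of its marginals.

Put $p=\theta-1$ and $p_0=\min(p,1)$. Define $\gamma=p_0(\alpha-\theta-p_0)v_*/(2L)>0$. The measure

$$\omega(d\lambda)=Le^{-\gamma L(1-\lambda)}\,d\lambda/\lambda\quad\text{on }[1/L,1]$$

has bounded mass. Call mode $i$ *regular* if $\int|Z_{-i}^\lambda-1|\,d\omega\le1$. Given $z_i\in[0,CL]$, this has $P$-probability $1-o(1)$.

Let $T$ be the first time after $s_-$ at which a regular mode has $r_i\ge R$, or any mode has $r_i\ge2R$. Let $I$ be such a mode. By Lemma A.2(b,c), $\max_ir_i(s_-)<R$ with probability $1-o(1)$, and we restrict to this event. By Lemma A.1,

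$$\mathbb E[f(Y_s);\,s<T]\le E_P\big[Z^\alpha f;\ \max_jr_j\le2R\big]\qquad(f\ge0).\tag{18}$$

On the event on the right, $Z=\bar Z$.

**Step 2: Capture rates.** Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\varrho_i(z)=(1+e^{z-\zeta_i})^\alpha e^{-z^2/2v},\qquad f_i(z)=\kappa_i\int_0^z\frac{\chi(x)}{\varrho_i(x)}dx,$$

where $\kappa_i$ is chosen so that $f_i(\zeta_i+\log2R)=1$. Substitute $x=\zeta_i+\log r$. Dominated convergence gives

$$\frac1{\kappa_i}=(1+o(1))\,e^{\zeta_i^2/2v}\int_0^{2R}\frac{r^{\theta_s-1}}{(1+r)^\alpha}dr.$$

For the domination, note that $x^2-\zeta_i^2\le\zeta_i(x-\zeta_i)$ on $[0,\zeta_i]$. The same calculation shows that $f_i\ge1-CR^{-\eta}-o(1)$ when $r_i\ge R$.

Put $k_i=b\kappa_i/(2\sqrt{2\pi v})$, $k_A=\sum_{i\in A}k_i$ and $k=\sum_ik_i$. Since

$$\frac{\zeta_i^2}{2v}=L+\frac{(\theta_s-1)^2v}2-\theta_s\log(Kw_i)+o(1),$$

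we obtain

$$\frac{k_i}k=(1+o(1))\,w_i^{(\theta_s)},\qquad k\asymp L^{-1/2}e^{cL-(\theta_s-1)^2v/2}.\tag{19}$$

The last exponent vanishes at $s_*$, and its derivative lies between positive constants. Define $s_+$ by $\int_{s_-}^{s_+}k=\Lambda$. Then

$$s_+=s_*+O(\log L),\qquad k\le C\Lambda\ \text{ on }[s_-,s_+],\qquad \int_{s_-}^{s_*-\sqrt L}k\to0.\tag{20}$$

**Step 3: The captured mode.** Regard $f_i$ as a function of $(s,Y)$ through $z_i$. By construction,

$$(\partial_s+\mathcal L)f_i=\frac{b\kappa_i\chi'(z_i)}{2\varrho_i(z_i)}+\mathcal E_i.$$

Before $T$ we have $|\partial_sf_i|\le C_Rf_i$ and $|\langle m,e_i\rangle-\pi_i|\le\varepsilon$. Hence

$$|\mathcal E_i|\le C_Rf_i+C_Rf_i'\Big(1+\beta\varepsilon+\beta\Big|\pi_i-\frac{r_i}{1+r_i}\Big|\Big).$$

These terms vanish for $z_i\le0$, so only an interval of length $O(L)$ matters. On it, the $\mathcal N(0,v)$ density $\phi_v$ satisfies

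$$f_i'\phi_v\le Ck_i/\beta,\qquad f_i\phi_v\le CLk_i/\beta.\tag{21}$$

Apply (18) and condition on $z_i$. The first three error terms contribute at most $C_Rk_i(L^2/\beta+\varepsilon L)=o(k_i)$. For the fourth, use

$$Z^\alpha\Big|\pi_i-\frac{r_i}{1+r_i}\Big|\le Z^{\alpha-1}r_i\,|Z_{-i}-1|.$$

By Step 1 and $\int r_i\,dz_i\le2R$, it also contributes $o(k_i)$.

The main terms, summed over $i\in A$, have $P$-mean $(1+o(1))k_A$. Their variance is $o(k^2)$. The diagonal part is $O(\sqrt L\,k^2/K)$, and the off-diagonal part is controlled by the joint density estimate. Cauchy–Schwarz in (18) now gives, uniformly in $A$,

$$\mathbb E\Big[\Big|(\partial_s+\mathcal L)\sum_{i\in A}f_i-k_A\Big|;\ s<T\Big]=o(k).\tag{22}$$

Next, only one mode contributes at time $T$. For $U=\sum_{i\ne j}f_if_j$,

$$(\partial_s+\mathcal L)U=2\sum_{i\ne j}f_j(\partial_s+\mathcal L)f_i+b\sum_{i\ne j}\langle e_i,e_j\rangle f_i'f_j'.$$

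By (18), (21) and Step 1, its expected absolute value before $T$ is at most $K^{o(1)}k^2/\beta$. The same estimates show that $U$ and $\sum_if_i$ have expectation $o(1)$ on $\{s<T\}$ at each deterministic $s\le s_+$. Itô's formula gives $\mathbb EU(T\wedge s_+)\to0$.

At time $T$ we have $f_I\ge1-CR^{-\eta}-o(1)$ and $\sum_{j\ne I}f_j\le U$. So Itô's formula and (22) yield, for $s\le s_+$,

$$\mathbb P(T\le s,\ I\in A)=\int_{s_-}^sk_A(s')\,\mathbb P(T>s')\,ds'+O(R^{-\eta})+o(1).\tag{23}$$

Taking $A$ to be all modes gives $\mathbb P(T>s_+)\le C/\Lambda$. Now use (19) and (20). Up to probability $C/\Lambda+CR^{-\eta}+o(1)$, we have $|T-s_*|\le\sqrt L$. Up to the same error in total variation, $I$ has law $w^{(\theta)}$.

Finally, $I$ is regular with high probability. To see this, apply Itô's formula to $\sum_i(r_i-R)_+^3$. Before $T$, its drift is at most $C_R\beta$ times the number of irregular modes with $r_i\in[R,2R]$. We have $\beta P(r_i\in[R,2R])\le C_Rk_i$. By (18) and Step 1, the expected drift is therefore $o(k)$. Thus the probability that some $r_i$ reaches $2R$ by time $T\wedge s_+$ tends to zero.

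**Step 4: Capture is permanent.** Condition on the history up to $T$, with $|T-s_*|\le\sqrt L$ and $i=I$ regular. Let $\tilde Y$ continue from $Y_T$ with the same noise, but with $m$ replaced by $e_i$ in (3). Put

$$a=(1+\beta)/2,\qquad \lambda=(T/s)^{a-1},\qquad u=s-T.$$

Then

$$\tilde Y_s\sim\mathcal N\big(\lambda Y_T+(s-\lambda T)e_i,\ (v_s-\lambda^2v_T)I\big).\tag{24}$$

Tildes denote quantities evaluated at $\tilde Y$, and we set $\Xi=\tilde Z_{-i}/\tilde r_i$. Since $T-z_i(T)=(\alpha-\theta+o(1))v_T$, for fixed $q>0$ we have

$$\log\mathbb E\tilde r_i^{-q}\le-q\log R-q(1-\lambda)(\alpha-\theta-o(1))v_T+\frac{q^2}2(1-\lambda^2)v_T-qu\Big(1-\tau^2\frac{1+q}2\Big).\tag{25}$$

Weighting by $\tilde r_i^{-q}$ shifts the other coordinates by $O(\varepsilon s)$. We treat two ranges of $\lambda$.

*Early times, $\lambda\ge1/L$.* Take $q=p_0$. Jensen's inequality and (25) give

$$\mathbb E\,\Xi^{p_0}\le CR^{-p_0}e^{-\gamma L(1-\lambda)}\big(1+Z_{-i}^\lambda(T)\big).$$

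Here $a\,ds\le CL\,|d\lambda|/\lambda$. By regularity,

$$\mathbb E\int_{\lambda\ge1/L}a\,\Xi^{p_0}\,ds\le CR^{-p_0}.\tag{26}$$

*Later times, $\lambda<1/L$.* Now $\lambda z_j(T)\le C$ for all $j$. Take $q=p$. Under the weighted law, the $p$-th moment of $\tilde Z_{-i}$ is at most

$$Ce^{C\varepsilon s}e^{p(p-1)_+\tau^2u/2}.$$

For $p\le1$ this is Jensen's inequality. For $p>1$ it follows from Lemma A.2(a) and $pv_T/2\le L$. By (17), $(p(\alpha-\theta)-p^2/2)v_*\ge(c+\eta)L$. Also $\tau^2\max(p,1)<1$. Hence

$$\mathbb E\,\Xi^p\le K^{-c-\eta}e^{-\eta u}.\tag{27}$$

We transfer these bounds to $Y$. As long as $|Y-\tilde Y|\le1$, we have $|m-e_i|\le2e^2\min(1,\Xi)$. Therefore

$$|Y_s-\tilde Y_s|\le2e^2\int_T^sa\,(s'/s)^{a-1}\min(1,\Xi_{s'})\,ds'.$$

The early part of the integral is controlled by (26). The kernel has mass at most $s$. With $p_1=\max(p,1)\le a$, Hölder's inequality bounds the later part, uniformly in $s$, by

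$$\Big(\int_{\lambda<1/L}a\,(s')^{p_1-1}\,\Xi_{s'}^p\,ds'\Big)^{1/p_1}.$$

This tends to zero in probability by (27). By continuity, $|Y-\tilde Y|<1$ on all of $[T,s_e]$ with probability at least $1-CR^{-p_0}-o(1)$.

**Step 5: The terminal law.** Let $s'=s_e(1-L^2/\beta)$. On the event from Step 4, (27) gives

$$\frac{a^2}b\int_{s'}^{s_e}|m-e_i|^2ds\to0\quad\text{in probability}.$$

Apply Girsanov's theorem, stopped when this integral reaches a small threshold, and then Pinsker's inequality. Replacing $m$ by $e_i$ on $[s',s_e]$ costs at most $CR^{-p_0}+o(1)$ in total variation.

The resulting transition has the form (24), with $T$ replaced by $s'$ and $\lambda\le e^{-L^2/3}$. We have $d\le K$ and $s_e\le K^{C_0}$, and $|Y_{s'}|\le K^C$ with high probability because $|m|\le1$. So this transition is within $o(1)$ of $\mathcal N(s_ee_i,\tau^2s_eI)$. Combining with Step 3,

$$\mathrm{TV}(\tilde p_0,\mathcal G[w^{(\theta)}])\le C/\Lambda+CR^{-\eta}+o(1).$$

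Let $\Lambda,R\to\infty$. ∎

### A.6 Proof of Proposition 3.1

For $\beta=1$, equation (3) reads $dY=m\,ds+\tau\,dW$. Assume that $A$ is a nonempty proper subset. Let $m_1$ and $m_2$ be the posterior means conditioned on $A^c$ and $A$. Put

$$\Delta=m_1-m=\pi(A)(m_1-m_2),\qquad X=\pi(A^c)^N.$$

The function $\log\pi(A^c)$ has gradient $\Delta$ and Laplacian $|m|^2-|m_1|^2$. Since $(N-1)\tau^2/2\ge1-\tau^2$, the drift of $X$ is

$$NX\Big[(1-\tau^2)\langle m,\Delta\rangle+\frac{(N-1)\tau^2}2|\Delta|^2\Big]\ge NX(1-\tau^2)\langle m_1,\Delta\rangle\ge-N\varepsilon X.$$

The last step uses $\langle m_1,m_2\rangle\le\varepsilon$. By (A3), $\mathbb EX_{s_0}=w(A^c)^N+o(1)$. Hence

$$\mathbb P(\hat I\notin A)\ge\mathbb EX_{s_e}\ge e^{-N\varepsilon s_e}w(A^c)^N-o(1).\qquad∎$$

## B Related Work

**Temperature control in diffusion models.** Ni et al. [2026] give the two-parameter formulation studied here. Xu et al. [2026] rescale the score to narrow modes while aiming to preserve their weights, and observe empirically that noise scaling can drop modes. Li et al. [2026] use the fact that a power of $p_t$ has tempered weights once the modes are separated. Goyal and Yadav [2026] characterize the discrepancy between tempering before and after noising. These works concern scores or static marginals. To our knowledge, no earlier result gives the stochasticity needed for the sampler to realize tempered weights, or its output law below that level. The Feynman–Kac equation behind Lemma A.1 is a form of the one derived by Skreta et al. [2025], who use it to correct the sampler with particles.

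**Annealing and collapse.** Guo et al. [2025] bound the cost of annealed Langevin sampling by the action of the annealing path. Woodard et al. [2009] and Chehab et al. [2025] show that changing mode masses can obstruct tempering methods. Biroli et al. [2024] analyze the collapse of the unit-temperature reverse process onto one of many points, using the random energy model of Derrida [1981]. The transition at $s_c$ is a counterpart of that collapse for $p_t^\alpha$.

**Proof techniques.** Flow estimates and one-dimensional test functions for crossing rates are standard in metastability [Bovier and den Hollander, 2015, Evans and Tabrizian, 2016]. Here they are applied to a diverging number of correlated wells in a moving landscape. The rotation argument in Appendix A.3 is due to Maurey and Pisier [Pisier, 1986].

## C Limitations

The results are asymptotic. They assume exact scores, continuous time, and nearly orthogonal modes with a common norm and isotropic covariance. The three theorems use a constant temperature, and only Proposition 3.1 covers annealing. The StoMax update of Ni et al. [2026] has non-vanishing increments and is not covered. We do not treat the critical values of $c$, or the output law for strongly unequal weights when the fast modes have vanishing tempered mass.
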